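# A Short Proof That Dendrograms of Mixing Measures Select the Number of Gaussian-gated Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The dendrogram selection criterion estimates the number of experts in a Gaussian-gated Gaussian mixture of experts from a single overfitted model. Its consistency is the main theorem of Thai, Nguyen, Do, Ho and Drovandi (2025). We give a short, self-contained proof for the same merging rule and the full range of the tuning sequence. The proof needs no lower bound on the fitted weights. It rests on one observation: in the transport distance defined by the algorithm's own dissimilarity, each merge above the true order at most triples the error. The slow rate of the overfitted estimator therefore survives merging, and this rate is enough. We also show that the inverse bound used in the original proof is false as printed. We prove a corrected bound and deduce a root-$N$ rate, up to a logarithm, for merging by moment matching.

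## 1 Introduction

**Gaussian-gated mixtures of experts.** A Gaussian-gated Gaussian mixture of experts (GGMoE) describes a response by several affine regressions, each active on a Gaussian-shaped region of the covariate space [2]. The number $K_0$ of experts is usually unknown. Thai et al. [1] fit one model with too many experts, merge its atoms pair by pair, and cut the resulting tree with a dendrogram selection criterion (DSC). Their main theorem [1, Theorem 6] says that the cut finds $K_0$ with probability tending to one.

**Related work on dendrograms and overfitted Gaussian mixtures.** Dendrograms of mixing measures are due to Do et al. [3], and versions for softmax gates appear in [4, 5]. To our knowledge, the only earlier argument for the GGMoE theorem is that of [1]. It builds a Voronoi loss in the manner of [6, 7, 8], bounds it through a five-parameter Taylor expansion, and follows each term down the tree.

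Two recent papers bear on the inverse bound. Zhang and Zhang [9] proved that the Ho–Nguyen polynomial system with $M$ atoms has order $2M$, using Gauss–Hermite quadrature, a variance shift and a zero count from [10]. Nguyen, Le, Rinaldo and Ho [11, Theorem 6.4] obtained separation-dependent inverse bounds for Gaussian mixtures, with cellwise exponents and arbitrarily small fitted weights. We claim neither the exponent $2M$ nor the possibility of removing the weight floor from such bounds as new. We prove the bound we need directly, without using the results of either paper.

**Main contributions.** We prove [1, Theorem 6] as Theorem 5 below, from three estimates.

1. A merge at most triples the transport error (Lemma 1).
2. The density error controls the transport error (Theorem 3). The proof takes place in one dimension.
3. A single likelihood inequality gives the density rate and bounds the likelihood at every wrong level of the tree (Lemma 9).

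The theorem of [1] is stated for the unconstrained maximum likelihood estimator, while its proofs assume that all fitted weights exceed a fixed $c_0>0$. Our proof covers both estimators.

We also examine the intermediate claims of [1]. Its inverse bound [1, Theorem 2] admits a counterexample (Example 6). Theorem 3 is a corrected version, and Proposition 7 derives the fast parameter rate for a corrected merging rule.

**Organization.** Section 2 fixes the model, and Section 3 states the results leading to consistency. Section 4 treats fast rates and is not needed for the main theorem. Section 5 concludes. The proofs are in the supplementary material.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\varepsilon_N=(\log N/N)^{1/2}$. Norms are Euclidean or Frobenius, and $\mathcal N(\cdot\,;\mu,\Sigma)$ is a Gaussian density. Unless stated otherwise, constants $C$ and those implicit in $\lesssim$ depend only on $G_0$, $\Theta$ and $K$. The set $\mathcal O_K(\Theta)$ consists of the probability measures on $\Theta$ with at most $K$ atoms.

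## 2 Background

**GGMoE models.** An expert has parameter $\theta=(c,\Gamma,a,b,\sigma)$, where $c\in\mathbb R^D$, $\Gamma\succ0$, $a\in\mathbb R^{1\times D}$, $b\in\mathbb R$ and $\sigma>0$. For $z=(x,y)\in\mathbb R^{D+1}$ and $G=\sum_\ell\pi_\ell\delta_{\theta_\ell}$, put
$$
f(z\mid\theta)=\mathcal N(x;c,\Gamma)\,\mathcal N(y;ax+b,\sigma),\qquad p_G=\sum_\ell\pi_\ell f(\cdot\mid\theta_\ell).
$$
As is well known [2], $f(\cdot\mid\theta)$ is the Gaussian density with mean and covariance
$$
\mu=\begin{pmatrix}c\\ ac+b\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\Gamma&\Gamma a^\top\\ a\Gamma&\sigma+a\Gamma a^\top\end{pmatrix}.\tag{1}
$$
The map $\theta\mapsto(\mu,\Sigma)$ is a diffeomorphism, and $(\Gamma,a,\sigma)$ is a smooth function of $\Sigma$ alone.

Fix a compact parameter set $\Theta$. The true measure $G_0=\sum_{k=1}^{K_0}\pi_k^0\delta_{\theta_k^0}$ has $K_0\ge2$ distinct atoms in $\Theta$ and positive weights. The observations $z_1,\dots,z_N$ are i.i.d. with density $p_{G_0}$. We do not use the assumption of [1] that the covariates are bounded, which Gaussian covariates cannot satisfy (see also [9, Remark C.6]). We write
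$$
\tau(G)=\tfrac12\int|p_G-p_{G_0}|,\qquad \bar l_N(G)=\frac1N\sum_{n=1}^N\log p_G(z_n).
$$

**Maximum likelihood estimation.** Fix $K\ge K_0$. Let $\widehat G_N\in\mathcal O_K(\Theta)$ be any estimator with
$$
\bar l_N(\widehat G_N)\ge\bar l_N(G_0).\tag{2}
$$
The maximum likelihood estimator (MLE) satisfies (2). So does the MLE constrained by a weight floor $c_0\le\min_k\pi_k^0$.

## 3 Consistency of the Dendrogram Selection Criterion

### 3.1 Merging of Experts as a Transport Step

With $\Delta$ denoting the difference between the entries of $\theta$ and $\theta'$, define
$$
\rho(\theta,\theta')^2=\|\Delta c\|^2+\|\Delta\Gamma\|+\|\Delta a\|+|\Delta b|^2+|\Delta\sigma|.
$$
This $\rho$ is a metric, since square roots and Euclidean products of metrics are metrics. Let $W$ be the 2-Wasserstein distance for $\rho$.

The dissimilarity of [1] between atoms $i$ and $j$ of $G$ is
$$
\mathsf d(i,j)=\frac{\pi_i\pi_j}{\pi_i+\pi_j}\,\rho(\theta_i,\theta_j)^2,
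$$
and the *height* is $\mathsf h(G)=\min_{i\ne j}\mathsf d(i,j)$. Algorithm 1 of [1] replaces a minimizing pair by one atom of weight $\pi_i+\pi_j$. With $t=\pi_j/(\pi_i+\pi_j)$, its formulas for the new parameter read
$$
\theta_*=(1-t)\theta_i+t\theta_j+t(1-t)\big(0,\ \Delta c\,\Delta c^\top,\ \Delta b\,\Delta c^\top,\ 0,\ (\Delta b)^2\big).\tag{3}
$$
Repeating this step produces the *dendrogram* of $G$, whose level $G^{(\kappa)}$ is a list of $\kappa$ atoms. Ties may be broken in any way.

**Lemma 1.** *Let $G$ have more than $K_0$ atoms, and let $G'$ be the result of one merge. Then*
$$
\mathsf h(G)\le W(G,G_0)^2\qquad\text{and}\qquad W(G',G_0)\le3\,W(G,G_0).
$$

The lemma adapts an idea of Do et al. [3, Proposition 3], who identified the height of a centroid merge with its squared Euclidean transport cost.

Merged atoms may leave $\Theta$. However, (3) is continuous in $(t,\theta_i,\theta_j)$, preserves positivity of $\Gamma$ and $\sigma$, and is applied fewer than $K$ times. So all atoms of all dendrograms lie in one compact parameter set $\bar\Theta\supseteq\Theta$. On this set, (1) and the sentence following it give
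$$
\|\theta-\theta'\|^2\lesssim\rho(\theta,\theta')^2\lesssim\|\Delta\mu\|^2+\|\Delta\Sigma\|.\tag{4}
$$

### 3.2 Parameter Estimation Rate in Joint Coordinates

**Voronoi cells.** Assign each atom of $G$ to one $\rho$-nearest true atom. Let $V_k$ be the set of indices assigned to $\theta_k^0$, and put $M(G)=\max_k|V_k|$.

**System of polynomial equations.** For $M\ge2$, the system of order $R$ in [1] asks that all Taylor coefficients of total degree $1,\dots,R$ in $(s,t)$ vanish in
$$
\sum_{m=1}^Mp_m^2\exp\big(q_{1m}s+q_{2m}s^2+q_{3m}st+q_{4m}t+q_{5m}t^2\big).\tag{5}
$$
A real solution is nontrivial if every $p_m$ and some $q_{4m}$ are nonzero. Let $\bar r(M)$ be the least $R$ with no nontrivial solution. Put $\bar r(1)=1$, and let $\bar r(G)$ be the maximum of $\bar r(|V_k|)$ over nonempty cells. We need only the easy half of the identity $\bar r(M)=2M$ of [9].

**Lemma 2.** *For $M\ge2$, we have $\bar r(M)\ge2M$.*

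**Voronoi loss.** For $\ell\in V_k$, write $\Delta\mu_\ell=\mu(\theta_\ell)-\mu(\theta_k^0)$, $\Delta\Sigma_\ell=\Sigma(\theta_\ell)-\Sigma(\theta_k^0)$ and $\rho_\ell=\rho(\theta_\ell,\theta_k^0)$. Following the loss for location-scale mixtures in [3], set
$$
\begin{aligned}
\mathcal D(G)=\sum_{k=1}^{K_0}\Big(&\Big|\sum_{\ell\in V_k}\pi_\ell-\pi_k^0\Big|+\sum_{\ell\in V_k}\pi_\ell\rho_\ell^{2|V_k|}\\
&+\Big\|\sum_{\ell\in V_k}\pi_\ell\Delta\mu_\ell\Big\|+\Big\|\sum_{\ell\in V_k}\pi_\ell(\Delta\Sigma_\ell+\Delta\mu_\ell\Delta\mu_\ell^\top)\Big\|\Big).
\end{aligned}
$$

**Theorem 3.** *For all $G\in\mathcal O_K(\bar\Theta)$,*
$$
\mathcal D(G)\lesssim\tau(G)\qquad\text{and}\qquad W(G,G_0)\lesssim\tau(G)^{1/(2M(G))}.
$$

### 3.3 Heights and Likelihoods Along the Dendrogram

Put
$$
\mathsf h_N^{(\kappa)}=\mathsf h(\widehat G_N^{(\kappa)}),\qquad
L_N^{(\kappa)}=\bar l_N(\widehat G_N^{(\kappa)})-\bar l_N(G_0),\qquad
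\eta_N=\varepsilon_N^{1/(2M(\widehat G_N))}.
$$
Although $\eta_N$ is random, it satisfies $\eta_N\le\varepsilon_N^{1/(2K)}\to0$.

**Theorem 4.** *There are constants $C,\gamma>0$ such that, for large $N$ and with probability at least $1-C/N$, the measure $\widehat G_N$ has at least $K_0$ atoms and its levels satisfy*
$$
\begin{array}{lll}
\mathsf h_N^{(\kappa)}\le C\eta_N^2,&\quad L_N^{(\kappa)}\le C\varepsilon_N^2&\quad\text{if }\kappa>K_0,\\[3pt]
\mathsf h_N^{(\kappa)}\ge\gamma,&\quad L_N^{(\kappa)}\ge-C\eta_N&\quad\text{if }\kappa=K_0,\\[3pt]
\mathsf h_N^{(\kappa)}\le C,&\quad L_N^{(\kappa)}\le-\gamma&\quad\text{if }2\le\kappa<K_0.
\end{array}
$$

### 3.4 Selecting the Number of Experts

The criterion of [1] is
$$
\mathrm{DSC}_N^{(\kappa)}=-\mathsf h_N^{(\kappa)}-\omega_N\,\bar l_N(\widehat G_N^{(\kappa)}),
$$
and $\widehat K_N$ minimizes it over the levels $\kappa\ge2$ of the dendrogram.

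**Theorem 5 (Theorem 6 of [1]).** *If $1\ll\omega_N\ll(N/\log N)^{1/(2\bar r(\widehat G_N))}$, then $\mathbb P(\widehat K_N=K_0)\to1$.*

Since $\bar r(\widehat G_N)$ is random, we read the hypothesis in the weak sense that $\omega_N\to\infty$ and $\omega_N\varepsilon_N^{1/\bar r(\widehat G_N)}\to0$ in probability. It holds, for example, for $\omega_N=\log N$.

## 4 A Counterexample and a Corrected Fast Rate

The inverse bound [1, Theorem 2] asserts that $D_V(G,G_0)\lesssim\tau(G)$ as $\tau(G)\to0$. For each cell with several atoms, the loss $D_V$ contains the term
$$
\Big\|\sum_{\ell\in V_k}\pi_\ell\big(a_\ell-a_k^0+(b_\ell-b_k^0)(c_\ell-c_k^0)^\top\big)\Big\|.\tag{6}
$$

**Example 6.** Let $D=1$, and let $\theta_1^0=(0,2,0,0,1)$ be interior to $\Theta$. This atom has $\mu=0$ and $\Sigma=\Sigma_0:=\mathrm{diag}(2,1)$. Put $w=(1,1)^\top$. Form $G_t$ from $G_0$ by splitting the atom into two equal halves with means $\pm tw$ and covariance $\Sigma_0-t^2ww^\top$. This is the two-point split of [6] in an oblique direction.

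The map $t\mapsto p_{G_t}-p_{G_0}\in L^1$ is smooth and even, and it vanishes at $0$. Its $t^2$ coefficient vanishes by the heat equation $\partial_\Sigma\mathcal N=\frac12\partial_\mu^2\mathcal N$. Hence $\tau(G_t)=O(t^4)$. By (1), the two new atoms have
$$
c=\pm t,\qquad a=-\frac{t^2}{2-t^2},\qquad b=\pm\frac{2t}{2-t^2}.
$$
So (6) equals $\pi_1^0t^2/(2-t^2)$, and $D_V(G_t,G_0)/\tau(G_t)\to\infty$. The weights are fixed, so a weight floor does not help.

By (1), (4) and Lemma 2, $\mathcal D$ dominates, up to a constant, every term of $D_V$ except the three aggregated terms that involve $b$. It replaces these by the corresponding moments in the coordinates (1).

In the example, rule (3) returns the slope $t^2/(2-t^2)$, so its error is not $O(\tau(G_t))$. To obtain that rate, keep the dissimilarity $\mathsf d$ but merge by moment matching, as in [3]:
$$
\psi(\theta_*)=(1-t)\psi(\theta_i)+t\psi(\theta_j),\qquad\psi(\theta):=(\mu,\ \Sigma+\mu\mu^\top),\tag{7}
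$$
where again $t=\pi_j/(\pi_i+\pi_j)$.

**Proposition 7.** *Let $G\in\mathcal O_K(\Theta)$ have $\tau(G)$ sufficiently small, and build its dendrogram with rule (7). After relabelling, the atoms of $G^{(K_0)}$ satisfy*
$$
\max_k\big(|\pi_k-\pi_k^0|+\|\theta_k-\theta_k^0\|\big)\lesssim\tau(G).
$$
*For $G=\widehat G_N$, this error is at most $C\varepsilon_N$ with probability at least $1-C/N$.*

## 5 Conclusion and Limitations

Consistency of the DSC does not require merging to improve the estimator. It is enough that merging loses only a constant factor, and this follows from the triangle inequality in the right metric.

As in [1], the results are pointwise in $G_0$ and assume a correctly specified model. Example 6 invalidates the derivation of the root-$N$ claims of [1, Theorem 4] for rule (3). We neither prove nor disprove those claims for the MLE itself.

---

# Supplementary Materials

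Appendix A compares the two proofs and credits the tools. Appendix B proves the identifiability and likelihood estimates. Appendix C proves the statements of Sections 3 and 4.

## A Where the Proof Becomes Simpler

| Step | In [1] | Here |
|---|---|---|
| Inverse bound | Five-parameter expansion, backward induction on coefficients, and three cases referred to [7, 8] | One-variable expansion and a moment inequality, proved in full |
| Merging | Term-by-term comparison of Voronoi losses, under a weight floor | Pigeonhole and triangle inequalities |
| Density rate and levels above $K_0$ | A cited rate, bracketing entropy, and an empirical process theorem | One union bound |
| Level $K_0$ | A root-$N$ rate and verification of "Condition K" | The slow rate and a Lipschitz bound |
| Levels below $K_0$ | Convergence of every level to the dendrogram of $G_0$ | Some Voronoi cell is empty |

Several tools are borrowed, although all the lemmas are proved below.

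- Lemma 8 removes Gaussian components with differential operators, as Liu and Moitra [12] do.
- Lemma 9 is an elementary finite-net version of the likelihood ratio inequalities of Wong and Shen [13].
- Lemma 10 is the zero count of Kalai, Moitra and Valiant [10], proved by the classical variation-diminishing argument [14]. Projection onto lines is also used in [10].
- The variance shift and sign test in Lemma 11 follow [9, 10]. An induction with rescaling on sums of Gaussian exponentials also appears in [11].
- The quadrature construction in Lemma 2 appears in [9, 15].

## B Identifiability and Density Estimation Rate

**Lemma 8.** *Let $q$ and $q_{j,n}\to q_j$, for $j\in[m]$, be complex polynomials in one variable of degree at most two, with every $q-q_j$ nonconstant. Let $P$ be a polynomial, and let $P_{j,n}$ be polynomials of bounded degree with arbitrary coefficients. If*
$$
\sum_{j=1}^mP_{j,n}e^{q_{j,n}}\longrightarrow Pe^q
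$$
*as distributions on an open interval, then $P=0$.*

*Proof.* We use induction on $m$, the case $m=0$ being clear. Let $d$ bound the degrees, and apply $(\partial-q_{m,n}')^{d+1}$. This operator has convergent polynomial coefficients, so it preserves convergence of distributions. It annihilates the $m$-th term and leaves the others in the same form, with degrees at most $2d+1$.

The new limit is $\widetilde Pe^q$, where $\widetilde P$ arises from $P$ by $d+1$ applications of $R\mapsto R'+(q-q_m)'R$. This map is injective, because for $R\ne0$ the second summand has the larger degree. By induction $\widetilde P=0$, so $P=0$. ∎

Constant sequences give linear independence: if the $q_k$ have nonconstant differences and $\sum_kP_ke^{q_k}=0$ on an interval, then every $P_k=0$.

Say that $G$ is *$\lambda$-dominated* by $G'$ if their atoms can be paired so that $\pi_\ell\le e^\lambda\pi_\ell'$ and $\|\theta_\ell-\theta_\ell'\|\le\lambda$.

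**Lemma 9.** *With probability at least $1-C/N$, the following hold for all $G,G'\in\mathcal O_K(\bar\Theta)$ and $\lambda>0$.*

*(a) If $G$ is $\lambda$-dominated by $G'$, then $\bar l_N(G)\le\bar l_N(G')+C\lambda$.*

*(b) $\bar l_N(G)-\bar l_N(G_0)\le-\tau(G)^2+C\varepsilon_N^2$.*

*Proof.* The function $\log f(z\mid\theta)$ is quadratic in $z$, with coefficients that are Lipschitz on $\bar\Theta$. Domination therefore gives
$$
p_G(z)\le e^{C\lambda(1+\|z\|^2)}p_{G'}(z).\tag{8}
$$
By Chebyshev's inequality, $N^{-1}\sum_n\|z_n\|^2\le C$ with probability at least $1-C/N$. This proves (a). Inequality (8) also gives
$$
|\tau(G)-\tau(G')|\le\int(p_G-p_{G'})_+\le C\lambda\int(1+\|z\|^2)\,p_G\lesssim\lambda.\tag{9}
$$

Given $G$, move its atoms to a fixed $1/N$-net of $\bar\Theta$ of polynomial size, and take weights proportional to $\lceil N\pi_\ell\rceil$. Then $G$ is $(K/N)$-dominated by the resulting $G'$, and there are at most $N^C$ possible $G'$. By (a) and (9), it suffices to prove (b) for these.

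Cauchy–Schwarz gives $\big(\int\sqrt{p_{G'}p_{G_0}}\big)^2\le1-\tau(G')^2$. Hence
$$
\mathbb E\exp\Big(\tfrac N2\big(\bar l_N(G')-\bar l_N(G_0)\big)\Big)=\Big(\int\sqrt{p_{G'}p_{G_0}}\Big)^N\le e^{-N\tau(G')^2/2}.
$$
By Markov's inequality, $\bar l_N(G')-\bar l_N(G_0)+\tau(G')^2$ exceeds $x$ with probability at most $e^{-Nx/2}$. Take $x=2(C+1)\varepsilon_N^2$ and sum over $G'$. ∎

On this event, (2) and (b) give the density rate
$$
\tau(\widehat G_N)\lesssim\varepsilon_N.\tag{10}
$$

## C Proofs of Main Results

### C.1 Proof of Lemma 1

Every coupling with $G_0$ moves atom $\ell$ a distance at least $\rho_\ell$, so $\sum_\ell\pi_\ell\rho_\ell^2\le W(G,G_0)^2$. Some two atoms $\ell,\ell'$ share a cell. The triangle and Cauchy–Schwarz inequalities give
$$
\mathsf h(G)\le\mathsf d(\ell,\ell')\le\frac{(\rho_\ell+\rho_{\ell'})^2}{\pi_\ell^{-1}+\pi_{\ell'}^{-1}}\le\pi_\ell\rho_\ell^2+\pi_{\ell'}\rho_{\ell'}^2\le W(G,G_0)^2.
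$$

Now let $i,j$ be the merged pair, which need not share a cell. By (3),
$$
\rho(\theta_i,\theta_*)^2\le t\rho(\theta_i,\theta_j)^2+t(1-t)|\Delta b|\,\|\Delta c\|\le2t\rho(\theta_i,\theta_j)^2.
$$
Symmetrically, $\rho(\theta_j,\theta_*)^2\le2(1-t)\rho(\theta_i,\theta_j)^2$. Moving both atoms to $\theta_*$ thus shows that $W(G,G')^2\le4\mathsf h(G)\le4W(G,G_0)^2$. The triangle inequality for $W$ finishes the proof. ∎

### C.2 Proof of Lemma 2

The $M$-point Gauss–Hermite rule has distinct nodes $x_m$ and positive weights $p_m^2$, and it reproduces the standard normal moments through order $2M-1$. Hence
$$
\sum_mp_m^2e^{x_mt-t^2/2}=1+O(t^{2M}).
$$
In (5), take $q_{1m}=q_{2m}=q_{3m}=0$, $q_{4m}=x_m$ and $q_{5m}=-1/2$. This is a nontrivial solution for every $R\le2M-1$. ∎

### C.3 Proof of Theorem 3

**Proof sketch.** On the line, the first $2M$ moments of a cluster of $M$ Gaussians control its spread, whatever the weights. The characteristic function of each projected cluster can therefore be replaced by a Taylor polynomial. Lemma 8 prevents different clusters from cancelling.

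#### C.3.1 A Moment Inequality on the Line

**Lemma 10.** *Let $0<s_0<\dots<s_M$, and let $\alpha_0,\dots,\alpha_M$ be real and not all zero. Then $\phi=\sum_{j=0}^M\alpha_j\mathcal N(\cdot\,;u_j,s_j)$ has at most $2M$ real zeros.*

*Proof.* We use induction on $M$. The claim is clear if $\alpha_j=0$ for all $j\ge1$. Otherwise $g=\sum_{j\ge1}\alpha_j\mathcal N(\cdot\,;u_j,s_j-s_0)$ has at most $2M-2$ zeros. Let $y_i$ be the points where $g$ changes sign. Choose the sign of
$$
Q(y)=\pm(y-u_0)^2\prod_i(y-y_i)
$$
so that $Qg\ge0$.

The function $\phi$ is the convolution of $\mathcal N(\cdot\,;0,s_0)$ with $\nu=\alpha_0\delta_{u_0}+g(y)\,dy$. So $\phi(s_0x)$ is a positive function times $F(x)=\int e^{xy-y^2/(2s_0)}\nu(dy)$. Since $Q(u_0)=0$,
$$
Q(\partial)F(x)=\int e^{xy-y^2/(2s_0)}Q(y)g(y)\,dy>0.
$$
By Rolle's theorem, each linear factor $\partial-\beta=e^{\beta x}\,\partial\,e^{-\beta x}$ of $Q(\partial)$ lowers the number of real zeros by at most one. Hence $F$ has at most $\deg Q\le2M$ zeros. ∎

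Define polynomials $H_s$ by
$$
e^{ut+vt^2/2}=\sum_{s\ge0}H_s(u,v)\frac{t^s}{s!}.
$$
Then $H_0=1$, $H_1=u$, $H_2=u^2+v$, and $H_s(\lambda u,\lambda^2v)=\lambda^sH_s(u,v)$.

**Lemma 11.** *For $j\in[M]$, let $p_j\ge0$, and let $u_j,v_j$ be real with $r_j:=(u_j^2+|v_j|)^{1/2}\le1$. Then, for a constant $C_M$ depending only on $M$,*
$$
\sum_{j=1}^Mp_jr_j^{2M}\le C_M\,m,\qquad\text{where }\ m:=\max_{1\le s\le2M}\Big|\sum_{j=1}^Mp_jH_s(u_j,v_j)\Big|.
$$

*Proof.* By continuity we may assume that the $v_j$ are distinct and nonzero. Let $\lambda=\max_jr_j$. Replacing each $(u_j,v_j)$ by $(u_j/\lambda,v_j/\lambda^2)$ multiplies the left side by $\lambda^{-2M}$, and multiplies $m$ by at most that factor. So we may also assume $r_M=1$.

It now suffices to prove $p_M\le Cm$. Indeed, deleting the last atom then changes each sum in $m$ by $O(m)$. Induction on $M$ handles the remaining atoms, because $r_j^{2M}\le r_j^{2M-2}$.

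Suppose instead that $m/p_M\to0$ along a sequence. Pass to a subsequence on which every $(u_j,v_j)$ converges. Let $(u_*,v_*)\ne(0,0)$ be the limit for $j=M$, and let $J$ be the set of indices with this limit. Scale the weights so that $\sum_{j\in J}p_j=1$. Then $m\to0$. Consider
$$
\phi=\sum_{j=1}^Mp_j\big(\mathcal N(\cdot\,;u_j,2+v_j)-\mathcal N(\cdot\,;0,2)\big).
$$
Its moment generating function is $e^{t^2}\sum_{s\ge1}\sum_jp_jH_s(u_j,v_j)t^s/s!$. Its moments of orders $0,\dots,2M$ are therefore $O(m)$.

By Lemma 10, there is a polynomial $Q$ of degree at most $2M$, with coefficient vector of norm one, such that $Q\phi\ge0$. Thus
$$
\int|Q\phi|=\int Q\phi=O(m)\to0.
$$
Along a further subsequence, $Q$ converges to a nonzero polynomial. Hence $\phi\to0$ in $L^1(I)$ for some open interval $I$.

On the other hand, $\sum_{j\in J}p_j\mathcal N(\cdot\,;u_j,2+v_j)$ converges to $\mathcal N(\cdot\,;u_*,2+v_*)$. This Gaussian is therefore an $L^1(I)$ limit of linear combinations of the other Gaussians in $\phi$, whose parameters converge to different values. That contradicts Lemma 8. ∎

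#### C.3.2 Proof of the Inverse Bound

Suppose that $\mathcal D(G_n)>n\tau_n$ for a sequence $G_n$, where $\tau_n=\tau(G_n)$. Pass to a subsequence on which the number of atoms and the Voronoi cells are fixed and every $\theta_\ell$ converges. We will show that $\mathcal D(G_n)=O(\tau_n)$, which is a contradiction. Constants in $O(\cdot)$ may depend on the sequence, and we mostly suppress the index $n$.

List the true atoms and the limits of the fitted atoms, without repetition, as $\xi_1,\dots,\xi_L$, with $\xi_k=\theta_k^0$ for $k\le K_0$. Put $\pi_k^0=0$ for $k>K_0$, and let $I_k=\{\ell:\theta_\ell\to\xi_k\}$.

**Step 1: Projection.** Call $w\in\mathbb R^{D+1}$ *admissible* if the polynomials
$$
q_k(t)=\mathrm it\,w^\top\mu(\xi_k)-\tfrac12t^2\,w^\top\Sigma(\xi_k)w,\qquad k\in[L],
$$
are distinct. Admissible vectors form the complement of a proper algebraic set, so they are dense. Fix one. For $\ell\in I_k$, put
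$$
u_\ell=w^\top\big(\mu(\theta_\ell)-\mu(\xi_k)\big),\qquad v_\ell=w^\top\big(\Sigma(\theta_\ell)-\Sigma(\xi_k)\big)w,
$$
so that $r_\ell=(u_\ell^2+|v_\ell|)^{1/2}\to0$. Define
$$
m_{k,s}=\sum_{\ell\in I_k}\pi_\ell H_s(u_\ell,v_\ell)-\pi_k^0\mathbf 1_{\{s=0\}},\qquad A_n=\max_{k\in[L],\ 0\le s\le2K}|m_{k,s}|.
$$
Lemma 11 gives
$$
\sum_{\ell\in I_k}\pi_\ell r_\ell^{2|I_k|}=O(A_n).\tag{11}
$$

**Step 2: The moments are $O(\tau_n)$.** The Fourier transform of $p_{G_n}-p_{G_0}$ has modulus at most $2\tau_n$. At the point $tw$, with $|t|<1$, it equals
$$
\sum_{k=1}^Le^{q_k(t)}\Big(\sum_{s=0}^{2K}m_{k,s}\frac{(\mathrm it)^s}{s!}+O\Big(\sum_{\ell\in I_k}\pi_\ell r_\ell^{2K+1}\Big)\Big).
$$
The remainders are $o(A_n)$, by (11) and $|I_k|\le K$.

If $A_n$ were not $O(\tau_n)$, there would be a subsequence on which $\tau_n/A_n\to0$ and every $m_{k,s}/A_n$ converges. Dividing by $A_n$ would give $\sum_kP_ke^{q_k}=0$ on $(-1,1)$, with polynomials $P_k$ not all zero. Lemma 8 excludes this, so $A_n=O(\tau_n)$.

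**Step 3: Recovering the loss.** The bounds on $m_{k,0}$ show that $I_k$ has mass $\pi_k^0+O(\tau_n)$. In particular, the atoms in clusters with $k>K_0$ contribute $O(\tau_n)$ to $\mathcal D(G_n)$. For $k\le K_0$, we have $I_k\subseteq V_k$ and
$$
m_{k,1}=w^\top\sum_{\ell\in I_k}\pi_\ell\Delta\mu_\ell,\qquad
m_{k,2}=w^\top\sum_{\ell\in I_k}\pi_\ell\big(\Delta\Sigma_\ell+\Delta\mu_\ell\Delta\mu_\ell^\top\big)w.
$$
Choose finitely many admissible $w$ such that the matrices $ww^\top$ span the symmetric matrices. Then $\max_w|w^\top x|$ and $\max_w|w^\top Sw|$ are norms on vectors and on symmetric matrices. So the last two terms of $\mathcal D$ are $O(\tau_n)$.

Moreover, (4) gives $\rho_\ell=O(\max_wr_\ell)$. By (11) and $|I_k|\le|V_k|$, the remaining term of $\mathcal D$ is also $O(\tau_n)$. This is the required contradiction, and it proves $\mathcal D\lesssim\tau$.

**Step 4: The transport bound.** Let $M=M(G)$. First move every atom to the centre of its cell, and then correct the cell masses. Jensen's inequality and the boundedness of $\rho$ give
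$$
W(G,G_0)\lesssim\Big(\sum_\ell\pi_\ell\rho_\ell^{2M}\Big)^{1/(2M)}+\Big(\sum_k\Big|\sum_{\ell\in V_k}\pi_\ell-\pi_k^0\Big|\Big)^{1/2}\lesssim\tau(G)^{1/(2M)}.\qquad∎
$$

### C.4 Proof of Theorem 4

Work on the event of Lemma 9, with $N$ large.

**Case $\kappa<K_0$.** A measure with fewer than $K_0$ atoms has an empty cell, so $\mathcal D\ge\min_k\pi_k^0$. By Theorem 3, its value of $\tau$ is bounded below. Lemma 9(b) then gives $L_N^{(\kappa)}\le-\gamma$, and (10) shows that $\widehat G_N$ has at least $K_0$ atoms. All heights are bounded because $\bar\Theta$ is compact.

**Case $\kappa>K_0$.** Theorem 3 and (10) give $W(\widehat G_N,G_0)\lesssim\eta_N$. By Lemma 1,
$$
W(\widehat G_N^{(\kappa)},G_0)\lesssim\eta_N\qquad\text{for all }\kappa\ge K_0,\tag{12}
$$
and $\mathsf h_N^{(\kappa)}\lesssim\eta_N^2$ for $\kappa>K_0$. The likelihood bound follows from Lemma 9(b).

**Case $\kappa=K_0$.** Write $\widehat G_N^{(K_0)}=\sum_k\pi_k\delta_{\theta_k}$. By (12), $\pi_k^0\min_\ell\rho(\theta_\ell,\theta_k^0)^2\lesssim\eta_N^2$ for each $k$. The true atoms are distinct, so after relabelling $\rho(\theta_k,\theta_k^0)\lesssim\eta_N$.

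Every coupling must then move mass at least $|\pi_k-\pi_k^0|$ over a distance bounded below. Hence $|\pi_k-\pi_k^0|\lesssim\eta_N^2$. It follows that $\mathsf h_N^{(K_0)}\ge\mathsf h(G_0)/2>0$.

By (4), it also follows that $G_0$ is $C\eta_N$-dominated by $\widehat G_N^{(K_0)}$. Lemma 9(a) gives $L_N^{(K_0)}\ge-C\eta_N$. ∎

### C.5 Proof of Theorem 5

On the event of Theorem 4, using $\varepsilon_N^2\le\eta_N$,
$$
\mathrm{DSC}_N^{(\kappa)}-\mathrm{DSC}_N^{(K_0)}\ \ge\
\begin{cases}
\omega_N(\gamma-C\eta_N)-C,&\kappa<K_0,\\[2pt]
\gamma-C\eta_N^2-2C\omega_N\eta_N,&\kappa>K_0.
\end{cases}
$$
The first bound tends to infinity in probability.

A level $\kappa>K_0$ exists only if $M(\widehat G_N)\ge2$. In that case Lemma 2 gives $\bar r(\widehat G_N)\ge2M(\widehat G_N)$, so
$$
\omega_N\eta_N\le\omega_N\varepsilon_N^{1/\bar r(\widehat G_N)}.
$$
The right side tends to zero in probability. Thus $K_0$ is the unique minimizer with probability tending to one. ∎

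### C.6 Proof of Proposition 7

Identify $\theta$ with $\psi(\theta)$. This is a diffeomorphism onto the convex set $\{(\mu,S):S\succ\mu\mu^\top\}$. Rule (7) keeps all atoms in the compact convex hull of $\psi(\Theta)$.

It suffices to show that the error is $O(\tau_n)$ along every sequence $G_n$ with a fixed number of atoms and $\tau_n=\tau(G_n)\to0$. Call a sequence of measures $G_n'$ *accurate* if
$$
\int F\,d(G_n'-G_0)=O(\tau_n)
$$
for every Lipschitz function $F$ that is affine in $\psi$ near each true atom. Cutoff functions show that an accurate sequence puts mass $\pi_k^0+O(\tau_n)$ in any small fixed ball about $\theta_k^0$, and mass $O(\tau_n)$ outside these balls. In particular, $W(G_n',G_0)\to0$.

**The sequence $G_n$ is accurate.** On cell $k$, the function $F$ equals a fixed affine function of $\psi$ up to an error $O(\rho_\ell^{2K})$. An affine function of $\psi$ is also affine in $(\Delta\mu,\ \Delta\Sigma+\Delta\mu\Delta\mu^\top)$. Hence the integral is $O(\mathcal D(G_n))$, and Theorem 3 applies.

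**A merge above level $K_0$ preserves accuracy.** Fix $F$. Choose Euclidean balls in $\psi$-space about the true atoms, on each of which $F$ is affine. Take them so small that their $\rho$-diameters are at most $\beta/2$, where $\beta>0$ is the least $\rho$-distance between two of the balls. Let $i,j$ be the merged pair, with $\pi_i\le\pi_j$.

Suppose that $i$ and $j$ lie in different balls for infinitely many $n$. Then $\mathsf d(i,j)\ge\pi_i\beta^2/2$. The first inequality of Lemma 1 does not depend on the merging rule, so it forces $\pi_i\to0$ along these $n$. The ball of $i$ must therefore contain another atom $i'$. But $\mathsf d(i,i')\le\pi_i\beta^2/4<\mathsf d(i,j)$, contradicting the choice of the pair.

For large $n$, two cases remain.

- Both atoms lie in one ball. Then (7) leaves the integral of $F$ unchanged.
- One atom lies outside all the balls. Then $\pi_i=O(\tau_n)$, and the integral changes by at most $2\,\mathrm{Lip}(F)\,\pi_i\|\psi(\theta_i)-\psi(\theta_j)\|=O(\tau_n)$.

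**Conclusion.** The sequence $G_n^{(K_0)}$ is accurate, so for large $n$ it has exactly one atom in each ball. Take $F$ equal to $1$, or to a coordinate of $\psi$, on one ball and equal to $0$ on the others. This bounds the errors of the weights and parameters by $O(\tau_n)$. The statement about $\widehat G_N$ follows from (10). ∎
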